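\documentclass[12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}

\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\K}{\mathsf{K}}
\newcommand{\cK}{\overline{\mathsf{K}}}
\newcommand{\B}{\mathsf{B}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\row}{\mathit{row}}
\newcommand{\inc}{\mathit{inc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\Gt}{\mathrm{Gt}}
\newcommand{\Hv}{\mathrm{Heavy}}
\newcommand{\Core}{\mathrm{Core}}
\newcommand{\Lall}{\mathcal{L}}
\newcommand{\Lfin}{\mathcal{L}_{\mathrm{fin}}}

\begin{document}
\begin{frontmatter}

\title{A Dichotomy for Standards of Care\\ in the Single-Agent Logic of Blameworthiness}
\author{Claude}
\date{Autonomous unpublished manuscript}

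\begin{abstract}
An agent is blamed for a harm when an alternative action would have prevented it. Under imperfect information, a standard of care must say which alternatives count. Naumov and Tao count those that the agent knew would succeed, and they obtain a complete logic. We classify all monotone probabilistic standards that are open, closed, or determined by the risks of the two actions. The language has one agent, modalities for knowledge and blame, and propositional variables for states, actions, and plays.

If a standard only tests each of the two risks against finitely many fixed thresholds, then its logic has the finite model property, and it is decidable when the thresholds are algebraic. For every other standard in the class, the logic is undecidable and the logic of finite games has no effective axiomatization. This includes blame for a dominated choice and blame for negligence. For negligence, the logic of all games has no effective axiomatization either, even without state and action variables.
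\end{abstract}

\end{frontmatter}

\section{Introduction}

The principle of alternative possibilities ties blame to the ability to do otherwise~\cite{f69}. Naumov and Tao~\cite{nt18} observed that the principle is too harsh when information is imperfect. They proposed to blame an agent for an outcome only if she knew how to prevent it, and they proved a completeness theorem for the resulting logic of knowledge and blameworthiness. We ask which other ways of adjusting the principle admit such a theorem.

To see why other ways are needed, consider Table~\ref{traffic}, which adds one state and one action to their traffic example. A truck with failing brakes approaches an intersection. The driver of a car does not know whether the truck will stop, cross slowly, or cross fast.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
 & truck stops & truck is slow & truck is fast\\
\midrule
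brake & -- & collision & --\\
accelerate & -- & -- & collision\\
keep speed & -- & collision & collision\\
\bottomrule
\end{tabular}
\caption{A traffic situation with three equally likely states.}\label{traffic}
\end{table}

Suppose that the truck is slow. A driver who brakes is unlucky. A driver who keeps her speed is careless: she knows that accelerating is never worse and might be better. The original principle blames both drivers. The know-how definition blames neither, because no action is safe in all three states. The natural way to separate them is to \emph{compare} the alternative with the chosen action. We might count an alternative if it dominates that action, or if it is less risky, or if it halves the risk. We call such a rule a \emph{standard of care}.

Our main result classifies the standards that depend on the joint distribution of the harm under the two actions. We assume that a standard is monotone and that it is open, closed, or determined by the two risks. We work with a single agent, and we let propositional variables describe the state alone (``the truck is slow''), the action alone (``the driver brakes''), or the whole play. Call a standard a \emph{threshold standard} if it only tests each of the two risks against finitely many constants. The original principle and the know-how definition are of this kind.
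\begin{enumerate}
\item The logic of a threshold standard has the finite model property. It is decidable if the constants are algebraic (Theorem~\ref{decidability theorem}).
\item The logic of every other standard is undecidable, and its validities over finite games are not recursively enumerable. If such a standard is determined by the two risks, then its validities over all games are not recursively enumerable either (Theorem~\ref{undecidability theorem}).
\end{enumerate}
In particular, no standard in this class has a decidable logic if it counts all dominating alternatives and never counts a strictly riskier one (Corollary~\ref{careless corollary}). For the negligence standard, which counts the less risky alternatives, the state and action variables can be eliminated. The negative result then holds in the single-agent language of~\cite{nt18} itself (Theorem~\ref{unsorted theorem}).

Section~\ref{literature section} discusses earlier work. Section~\ref{syntax section} defines the logics, and Section~\ref{examples section} sorts the standards into three kinds. Section~\ref{decidability section} proves the positive result. Sections~\ref{tables section} and~\ref{undecidability section} prove the negative one, and Section~\ref{dichotomy section} combines them. Section~\ref{unsorted section} removes the state and action variables for negligence. Section~\ref{conclusion section} concludes.

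\section{Related Literature}\label{literature section}

Naumov and Tao axiomatized blameworthiness under perfect information~\cite{nt19}, under imperfect information~\cite{nt18}, and in the form of a duty to warn~\cite{nt20}. They also related it to seeing to it~\cite{nt21}. In these logics an alternative counts only if it guarantees prevention.

The comparison of an alternative with the chosen action is not our idea. Grady~\cite{g89} analyzed legal negligence through an untaken precaution that was justified in advance and would have prevented the accident. Braham and van Hees~\cite{bh12} built a comparison with eligible alternatives into their account of moral responsibility. Halpern and Kleiman-Weiner~\cite{hk18} measure blameworthiness by the reduction in risk that an alternative offers. They do not require that same alternative to prevent the actual harm, so our classification does not cover their notion.

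The closest definition is the inexcusable passive responsibility of De Giacomo, Lorini, Parker, and Parretti~\cite[Definition~2]{dlpp24}. Its one-shot form is our dominance standard. They determine the complexity of attributing and anticipating responsibility for given temporal specifications. We treat responsibility as a modality and study validity over all games.

Deontic STIT logics rank actions by dominance~\cite{h01} or by expected utility~\cite{rb21}. There the ranking comes from values fixed in the model, whereas here each formula under the blame modality induces its own comparison. Group STIT logic is undecidable for three or more agents~\cite{hs08}, and Lorini and Schwarzentruber~\cite{ls11} recover decidability by restricting the nesting of modalities. Our negative results need only one agent and no nested blame.

Our decision procedure follows the familiar method of types and linear inequalities for probabilistic logics~\cite{fhm90,ls10}. The tables of Section~\ref{tables section} are inspired by the undecidability of functional and inclusion dependencies~\cite{m83,cv85}. The new step is to show that every standard other than a threshold standard can enforce such dependencies. Two reductions cover all of these standards.

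\section{Syntax and Semantics}\label{syntax section}

We fix three disjoint countably infinite sets of propositional variables, called \emph{state}, \emph{action}, and \emph{play} variables. Formulae are given by the grammar
$$
\phi := p\;|\;\neg\phi\;|\;\phi\to\phi\;|\;\K\phi\;|\;\B\phi.
$$
We read $\K\phi$ as ``the agent knew before acting that $\phi$ would hold'' and $\B\phi$ as ``the agent is blamable for $\phi$''. The other Boolean connectives are defined as usual, and $\cK\phi$ means $\neg\K\neg\phi$. An \emph{action formula} is a Boolean combination of action variables.

Our games are the single-agent games of~\cite{nt18}, equipped with probabilities.

\begin{definition}\label{game}
A game is a tuple $(I,\sim,\mu,\Delta,\Omega,P,\pi)$, where
\begin{enumerate}
\item $I$ is a finite or countable set of initial states, and $\sim$ is an equivalence relation on $I$,
\item $\mu$ is a probability distribution on $I$ that is positive at every state,
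\item $\Delta$ is a nonempty set of actions and $\Omega$ is a set of outcomes,
\item the set of plays $P\subseteq I\times\Delta\times\Omega$ contains at least one triple $(\alpha,d,\omega)$ for each $\alpha\in I$ and $d\in\Delta$,
\item $\pi(p)\subseteq P$ for each variable $p$. Membership of $(\alpha,d,\omega)$ in $\pi(p)$ depends only on $\alpha$ if $p$ is a state variable, and only on $d$ if $p$ is an action variable.
\end{enumerate}
The game is finite if $I$, $\Delta$, and $\Omega$ are finite.
\end{definition}

Let $U$ and $V$ be events in a probability space. Think of $U$ as the event that the alternative can result in harm and of $V$ as the same event for the chosen action. The \emph{profile} of the pair $(U,V)$ is
$$
(b,\ell,g,n)=\big(\mu(U\cap V),\ \mu(U\setminus V),\ \mu(V\setminus U),\ 1-\mu(U\cup V)\big).
$$
The letters stand for ``both'', ``loss'', ``gain'', and ``neither''. The \emph{risks} of the profile are $u=b+\ell$ and $v=b+g$. Let $\T\subseteq\mathbb{R}^4$ be the set of all profiles with $g>0$. Given $Q\subseteq\T$, we write $U\prec V$ if the profile of $(U,V)$ belongs to $Q$. This relation need not be an order. We say that $Q$ is \emph{risk-based} if membership of an element of $\T$ in $Q$ depends only on its risks.

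\begin{definition}\label{standard}
A standard is a set $Q\subseteq\T$ with the following properties.
\begin{enumerate}
\item Monotonicity: in any probability space, if $U'\subseteq U$, $U\prec V$, and $V\subseteq V'$, then $U'\prec V'$.
\item Regularity: $Q$ is open in $\T$, closed in $\T$, or risk-based.
\end{enumerate}
\end{definition}

Monotonicity says that an alternative still counts if it is made safer or if the chosen action is made more dangerous. Regularity holds for every condition $f>0$ or $f\ge 0$ with continuous $f$. We do not assume that $Q$ is computable.

\begin{definition}\label{sat}
For a standard $Q$, satisfaction at a play is defined as follows, where $[\phi]_d$ is the set of states $\beta$ such that some play $(\beta,d,\omega')$ satisfies $\phi$.
\begin{enumerate}
\item $(\alpha,d,\omega)\Vdash p$ if $(\alpha,d,\omega)\in\pi(p)$. The Boolean clauses are classical.
\item $(\alpha,d,\omega)\Vdash\K\phi$ if $\phi$ holds at every play $(\alpha',d',\omega')$ with $\alpha\sim\alpha'$.
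\item $(\alpha,d,\omega)\Vdash\B\phi$ if $(\alpha,d,\omega)\Vdash\phi$ and there is an action $e$ such that $\alpha\notin[\phi]_e$ and $[\phi]_e\prec[\phi]_d$. Here probabilities are conditional on the $\sim$-class of $\alpha$.
\end{enumerate}
\end{definition}

In item 3 the state $\alpha$ belongs to $[\phi]_d\setminus[\phi]_e$. This is why only profiles with $g>0$ matter.

By $\Lall(Q)$ we denote the set of formulae true at all plays of all games, and by $\Lfin(Q)$ the set of those true at all plays of finite games. Truth at a play depends only on the $\sim$-class of its state. Thus, \emph{from now on we assume that $\sim$ has a single class}.

\section{Examples of Standards}\label{examples section}

\begin{definition}\label{threshold}
A threshold standard is a finite, possibly empty, union of sets of the form $\{(b,\ell,g,n)\in\T\mid u\in L,\ v\in H\}$, where $L$ is a half-line $(-\infty,r)$ or $(-\infty,r]$ and $H$ is a half-line $(s,\infty)$ or $[s,\infty)$. The endpoints are called its thresholds.
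\end{definition}

Table~\ref{standards} lists some standards. Since all states have positive probability, $u=0$ means that $[\phi]_e$ is empty, which is the definition in~\cite{nt18}. Similarly, $\ell=0$ means that $[\phi]_e\subseteq[\phi]_d$. Neither condition depends on the choice of $\mu$.

\begin{table}[ht]
\centering
\begin{tabular}{llc}
\toprule
standard & condition & threshold standard\\
\midrule
original principle & none & yes\\
know-how & $u=0$ & yes\\
substantial avoidable risk & $u\le 0.01$ and $v\ge 0.1$ & yes\\
dominance & $\ell=0$ & no\\
negligence & $u<v$ & no\\
doubling of the risk & $2u<v$ & no\\
fixed margin & $u+0.1\le v$ & no\\
gain well above loss & $2\ell<g$ & no\\
\bottomrule
\end{tabular}
\caption{Examples of standards.}\label{standards}
\end{table}

Every pair $(u,v)\in[0,1)\times(0,1]$ is the pair of risks of an element of $\T$, as independent events show. For a risk-based standard $Q$, let $Q_u$ be the set of all $v$ such that the elements of $\T$ with risks $(u,v)$ belong to $Q$. By monotonicity, $Q_u$ is upward closed in $(0,1]$ and shrinks as $u$ grows. Let $\theta(u)=\inf Q_u$, with $\inf\varnothing=1$.

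\begin{definition}\label{kinds}
A standard $Q$ is \emph{graded} if it is risk-based and $\theta$ takes infinitely many values. It is \emph{correlated} if there are profiles $\mathbf p\in Q$ and $\mathbf p'\in\T\setminus Q$ with the same risks such that the entry $b$ of $\mathbf p$ and all four entries of $\mathbf p'$ are positive.
\end{definition}

\begin{lemma}\label{three kinds}
Every standard is a threshold standard, graded, or correlated.
\end{lemma}
\begin{proof}
Suppose that $Q$ is risk-based and not graded. Then there are only finitely many different sets $Q_u$. For each such set $H$, the set $\{u\mid H\subseteq Q_u\}$ is downward closed in $[0,1)$. The products $\{u\mid H\subseteq Q_u\}\times H$ together cover exactly the pairs of risks that occur in $Q$. Hence, $Q$ is a threshold standard.

Suppose that $Q$ is not risk-based. Take $\mathbf p\in Q$ and $\mathbf p'\in\T\setminus Q$ with the same risks. Their difference is a nonzero multiple of $(-1,1,1,-1)$. Thus, every profile strictly between them has four positive entries. By regularity, there are two cases.

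\noindent{\bf Case I:} $Q$ is closed. Move $\mathbf p'$ slightly towards $\mathbf p$, so that it stays outside $Q$ and all its entries are positive. If the entry $b$ of $\mathbf p$ is positive, then we are done. Otherwise its entry $\ell$ equals $u>0$. Add $\epsilon(1,-1,0,0)$ to both profiles, which corresponds to enlarging $V$. For small $\epsilon>0$, the first stays in $Q$ by monotonicity, while the second stays outside $Q$ and keeps positive entries.

\noindent{\bf Case II:} $Q$ is open. Move $\mathbf p$ slightly towards $\mathbf p'$, so that it stays in $Q$ and all its entries are positive. Add $\epsilon(1,1,-3,1)$ to both profiles, which corresponds to enlarging $U$ and shrinking $V$. For small $\epsilon>0$, the first stays in $Q$, the second stays outside $Q$ by monotonicity, and all entries are positive.

In both cases the two profiles still have equal risks, so $Q$ is correlated.
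\end{proof}

\section{Decidability}\label{decidability section}

In this section $Q$ is a threshold standard given by finitely many pairs of half-lines $(L_i,H_i)$. The result is stated at the end as Theorem~\ref{decidability theorem}.

Fix a formula $\phi$ and let $\Sigma$ be the set of its subformulae. A \emph{type} is a subset of $\Sigma$ that respects the Boolean connectives. A \emph{rating} assigns a truth value to each action variable in $\Sigma$, and it assigns to each $\psi\in\Sigma$ some of the half-lines $L_i$ and $H_i$. A \emph{cell} consists of a rating and a nonempty set of types. It \emph{admits} $\psi$ if one of its types contains $\psi$. A \emph{column} is a nonempty set of cells.

\begin{definition}\label{sketch}
A sketch is a set $\mathcal S$ of columns such that $\phi$ belongs to a type occurring in $\mathcal S$ and, for each $C\in\mathcal S$, each $c\in C$, and each type $T$ of $c$,
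\begin{enumerate}
\item $T$ agrees with the rating of $c$ on action variables and with all types occurring in $C$ on state variables,
\item a formula $\K\psi\in\Sigma$ is in $T$ iff $\psi$ is in all types occurring in $\mathcal S$,
\item a formula $\B\psi\in\Sigma$ is in $T$ iff $\psi\in T$ and there are an index $i$ and a cell $c'\in C$ not admitting $\psi$ such that the rating of $c'$ assigns $L_i$ to $\psi$ and the rating of $c$ assigns $H_i$ to $\psi$.
\end{enumerate}
\end{definition}

A \emph{position} of a sketch is a pair $(C,c)$ with $c\in C\in\mathcal S$.

\begin{definition}\label{weighting}
A weighting of a sketch consists of positive numbers $m_C$, $C\in\mathcal S$, with sum $1$ and, for each position $j=(C,c)$, a nonnegative function $w_j$ on positions such that
\begin{enumerate}
\item $\sum_{c'\in C'}w_j(C',c')=m_{C'}$ for each $C'\in\mathcal S$,
\item $w_j(j)>0$, and $w_j(C',c')=0$ unless $c'$ and $c$ have the same rating,
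\item for each $\psi\in\Sigma$, the total $w_j$-weight of the positions whose cells admit $\psi$ lies in exactly those half-lines that the rating of $c$ assigns to $\psi$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{game to sketch}
If $\phi$ is satisfiable, then some sketch has a weighting.
\end{lemma}
\begin{proof}
Take a game in which $\phi$ is satisfied. The type of a play is the set of formulae in $\Sigma$ true at it. The rating of an action $d$ records the values of the action variables and, for each $\psi$, the half-lines that contain $\mu([\psi]_d)$. The cell of $(\alpha,d)$ consists of the rating of $d$ and the types of all plays $(\alpha,d,\omega)$. The column of $\alpha$ consists of the cells of all pairs $(\alpha,d)$. By Definition~\ref{sat}, these columns form a sketch.

Let $m_C$ be the probability of the states with column $C$. For a position $j=(C,c)$, choose an action $d$ that yields cell $c$ at some state with column $C$. Let $w_j(C',c')$ be the probability of the states with column $C'$ at which $d$ yields cell $c'$. These numbers satisfy Definition~\ref{weighting}.
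\end{proof}

\begin{lemma}\label{sketch to game}
If some sketch has a weighting, then $\phi$ is satisfiable in a finite game.
\end{lemma}
\begin{proof}
For each column $C$, take a circle of length $m_C$. Each position $j$ determines a labeling of all circles: cut the circle of $C$ into half-open arcs of lengths $w_j(C,c)$ labeled by the cells $c\in C$. Choose an integer $N$ such that $w_j(j)\ge m_C/N$ for every position $j=(C,c)$. The actions are the pairs $(j,i)$ with $0\le i<N$. The labeling of action $(j,i)$ is that of $j$ with every circle rotated by $i/N$ of a full turn.

The states are the parts of the common refinement of these finitely many partitions, with their lengths as probabilities. The outcomes are the types. A triple $(\alpha,d,T)$ is a play if $T$ is a type of the cell that labels $\alpha$ under $d$. A variable is true at this play if it belongs to $T$.

All labels used by one action have the same rating. Hence, by item 1 of Definition~\ref{sketch}, this is a game. By the choice of $N$, as the action varies, each state on the circle of $C$ receives exactly the cells of $C$ as its labels.

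We show by induction on $\psi\in\Sigma$ that $(\alpha,d,T)\Vdash\psi$ iff $\psi\in T$. The atomic and Boolean cases are immediate. The case of $\K$ follows from item 2 of Definition~\ref{sketch}, since every type occurring in the sketch is the outcome of a play. Consider $\B\psi$. By the induction hypothesis, for each action $e$, the set $[\psi]_e$ consists of the states whose label under $e$ admits $\psi$. By item 3 of Definition~\ref{weighting}, its probability lies in exactly the half-lines that the rating of these labels assigns to $\psi$. Thus, item 3 of Definition~\ref{sketch} coincides with item 3 of Definition~\ref{sat}. This completes the induction, and $\phi$ holds at some play.
\end{proof}

\begin{theorem}\label{decidability theorem}
If $Q$ is a threshold standard, then $\Lall(Q)=\Lfin(Q)$. If its thresholds are algebraic numbers, then this set is decidable.
\end{theorem}
\begin{proof}
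The equality follows from Lemmas~\ref{game to sketch} and~\ref{sketch to game}. The finitely many sketches for a formula can be listed effectively. The existence of a weighting is a first-order statement about the reals with the thresholds as parameters. For algebraic parameters it is decidable by Tarski's theorem~\cite{t51}.
\end{proof}

\section{Machines and Tables}\label{tables section}

A \emph{machine} $M$ has $k$ counters, initially zero, and a function $\tau$ from the subsets of $\{1,\dots,k\}$ to $\{-1,0,1\}^k\cup\{\mathit{accept},\mathit{reject}\}$. If $J$ is the current set of nonzero counters, then the machine adds the vector $\tau(J)$ to the counters or halts with the verdict $\tau(J)$. A vector $\tau(J)$ may decrement only counters in $J$.

Such machines simulate Minsky machines~\cite{m67}: give each noninitial instruction an extra counter that equals $1$ when the instruction is current and $0$ otherwise. Hence, the set of machines that do not accept is not recursively enumerable, and no decidable set separates the accepting machines from the rejecting ones.

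We describe counter $i$ by two \emph{tallies}, $\inc_i$ and $\dec_i$, that count its increments and decrements so far. A vector \emph{advances} $\inc_i$ if its $i$th entry is $1$, and it advances $\dec_i$ if that entry is $-1$. The \emph{attributes} are the symbols $o,t,t'$ and, for each tally $c$, the symbols $c,c',c^+$. Informally, $o$ is zero, $t$ is the time, a prime marks the value at the next moment, and $c^+$ is $c+1$. The \emph{dependencies} are the following sets of pairs of attributes:
\begin{gather*}
\{(t,t')\}\cup\{(c,c^+)\mid c\mbox{ is a tally}\},\qquad \{(t',t)\},\qquad \{(t,o),(t',o)\},\\
\{(t,c),(t',c')\}\mbox{ for each tally }c,\qquad \{(t,t)\}.
\end{gather*}
The last one places no restriction on tables. It is included for use in Lemma~\ref{graded sound}.

\begin{definition}\label{table}
A table for $M$ is a set of rows. Each row $d$ has a label $J(d)\subseteq\{1,\dots,k\}$ and a value $z(d)$, taken from an arbitrary set, for each attribute $z$. A row is \emph{running} if $\tau(J(d))$ is a vector. We require the following.
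\begin{enumerate}
\item[T1.] If $(z,w)$ and $(\tilde z,\tilde w)$ belong to the same dependency and $z(d)=\tilde z(e)$, then $w(d)=\tilde w(e)$.
\item[T2.] In each row, $t'\neq o$ and $\tau(J)\ne\mathit{reject}$, and $\inc_i\ne\dec_i$ iff $i\in J$. In a running row, $c'=c^+$ if $\tau(J)$ advances $c$, and $c'=c$ otherwise.
\item[T3.] In some row, $t$ and all tallies are equal to $o$.
\item[T4.] For each running row $d$ there is a row $e$ with $t(e)=t'(d)$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{table to run}
If $M$ has a table, then $M$ does not reject. If it does not accept either, then there are rows $d_0,d_1,\dots$ such that $t(d_{j+1})=t'(d_j)$ for all $j$ and the values $t(d_j)$ are pairwise different.
\end{lemma}
\begin{proof}
Take $d_0$ from T3. As long as $d_j$ is running, take $d_{j+1}$ from T4. Let $a_j=t(d_j)$. The third dependency gives $o(d_j)=a_0$ for all $j$. If $a_i=a_j$ for some $i<j$, then repeated use of the second dependency gives $a_0=a_{j-i}=t'(d_{j-i-1})$, contrary to T2. So the values $a_j$ are different.

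We prove by induction that if $d_j$ is defined, then $M$ makes at least $j$ steps and $c(d_j)=a_{c_j}$ for each tally $c$, where $c_j\le j$ is the value of $c$ after $j$ steps. For $j=0$ this is T3. If it holds for $j$, then $J(d_j)$ is the set of nonzero counters after $j$ steps, by T2 and because the values $a_i$ are different. Suppose that $d_j$ is running. The dependency of $c$ gives $c(d_{j+1})=c'(d_j)$. The first dependency gives $c^+(d_j)=t'(d_{c_j})=a_{c_j+1}$. By T2, the statement holds for $j+1$.

Thus, the labels of the rows $d_j$ follow the run of $M$. By T2, the sequence can end only with acceptance.
\end{proof}

Conversely, suppose that $M$ accepts after $N-1$ steps. Its \emph{numerical table} has rows $0,\dots,N-1$. Row $j$ is labeled by the set of nonzero counters after $j$ steps and has the values
$$
o=0,\quad t=j,\quad t'=j+1,\quad c=c_j,\quad c'=c_{j+1},\quad c^+=c_j+1,
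$$
where $c_N=c_{N-1}$. The inequalities in T2 hold in the form $t'>o$ and $\inc_i>\dec_i$. For each dependency $f$ there is a \emph{nondecreasing} function on $\{0,\dots,N\}$, also denoted by $f$, such that $w(d)=f(z(d))$ for all rows $d$ and all $(z,w)\in f$. In the order of the list above, these functions send $j$ to $\min(j+1,N)$, $\max(j-1,0)$, $0$, $c_j$, and $j$.

\section{Undecidability}\label{undecidability section}

We now represent tables in games. Rows will be actions, and values will be sets of states. After a part common to both reductions, we treat graded and correlated standards in turn. The result is stated at the end of the section as Theorem~\ref{undecidability theorem}.

The letters $x,y,r,r',s$ denote state variables, and $X,Y,R,R',S$ denote the sets of states where they are true. For an action formula $q$ and formulae $\xi,\phi$, let
$$
\Gamma(q,\xi,x,\phi)\;=\;x\wedge\B\big((q\wedge\xi)\vee(\neg q\wedge(x\vee\phi))\big).
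$$
The next lemma says that the actions satisfying $q$ store an operator on sets of states, and that $\Gamma$ applies this same operator at every other action.

\begin{lemma}\label{operator}
For $Z\subseteq I$, let
$$
F(Z)=\bigcup\big\{X\setminus[\xi]_e\;\big|\;e\mbox{ satisfies }q\mbox{ and }[\xi]_e\prec X\cup Z\big\}.
$$
If $d$ does not satisfy $q$, then $(\alpha,d,\omega)\Vdash\Gamma(q,\xi,x,\phi)$ iff $\alpha\in F([\phi]_d)$. The operator $F$ preserves inclusion. If $Q$ is risk-based, then $\mu(X\cup Z)\le\mu(X\cup Z')$ already implies $F(Z)\subseteq F(Z')$.
\end{lemma}
\begin{proof}
Let $\chi$ be the formula under $\B$. Then $[\chi]_e=[\xi]_e$ if $e$ satisfies $q$, and $[\chi]_e=X\cup[\phi]_e$ otherwise. Both sides of the equivalence are false if $\alpha\notin X$. If $\alpha\in X$, then $\chi$ holds at $(\alpha,d,\omega)$, and only an action $e$ satisfying $q$ can have $\alpha\notin[\chi]_e$. So the equivalence follows from Definition~\ref{sat}.

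The operator preserves inclusion by monotonicity. For the last statement, note that if $X\setminus[\xi]_e$ is nonempty, then both profiles in question belong to $\T$, and recall that each set $Q_u$ is upward closed.
\end{proof}

We regard the attributes as play variables. The letters $\zeta,\kappa,\lambda,\xi$, with or without subscripts, from now on denote further play variables. We use action variables $\row$, $\mathit{odd}$, $\mathit{start}$, and $\mathit{nz}_1,\dots,\mathit{nz}_k$. Let $\mathit{lab}_J$ say that $\mathit{nz}_i$ holds exactly for $i\in J$, and let $\mathit{run}$ be the disjunction of those $\mathit{lab}_J$ for which $\tau(J)$ is a vector. An action is a \emph{row} if it satisfies $\row$ and a \emph{helper} otherwise. We write $\Box\psi$ for $\K(\row\to\psi)$.

Each reduction will supply formulae $\Gt(z,w)$. Given these, $\Core$ is the conjunction of
\begin{enumerate}
\item $\cK(\row\wedge\mathit{start})$, and $\Box(\mathit{start}\to(z\leftrightarrow o))$ where $z$ is $t$ or a tally,
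\item $\Box\Gt(t',o)$, and for each $i$, the formulae $\Box(\mathit{nz}_i\to\Gt(\inc_i,\dec_i))$ and $\Box(\neg\mathit{nz}_i\to(\inc_i\leftrightarrow\dec_i))$,
\item $\Box\neg\mathit{lab}_J$ whenever $\tau(J)=\mathit{reject}$,
\item $\Box(\mathit{lab}_J\to(c'\leftrightarrow c^+))$ whenever $\tau(J)$ is a vector that advances $c$, and $\Box(\mathit{lab}_J\to(c'\leftrightarrow c))$ whenever it is a vector that does not,
\item for each $q\in\{\mathit{odd},\neg\mathit{odd}\}$, the formula
$$
\Box\Big(\mathit{run}\wedge\neg q\to\big(t'\leftrightarrow\Gamma(\row\wedge q,\ (x\wedge\neg t)\vee(\neg x\wedge\zeta),\ x,\ \kappa)\big)\Big).
$$
\end{enumerate}
When we extract a table from a game, its rows are the rows of the game, the labels are given by the variables $\mathit{nz}_i$, and $z(d)=[z]_d$.

\begin{lemma}\label{core}
Let $\Core$ be satisfied in a game. Suppose that for each row $d$ and all attributes $z,w$,
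\begin{enumerate}
\item $z(d)\subseteq X$, and the truth of $z$ at $(\alpha,d,\omega)$ does not depend on $\omega$,
\item if $\Gt(z,w)$ holds at all plays with action $d$, then $z(d)\neq w(d)$.
\end{enumerate}
Then T2 and T3 hold, and for each running row $d$ the set $t'(d)$ is a union of sets $t(e)$ for rows $e$.
\end{lemma}
\begin{proof}
Items 1--4 of $\Core$ give T2 and T3. For the last statement, apply Lemma~\ref{operator} to item 5 with the formula $q$ that is false at $d$. By the first assumption, $X\setminus[(x\wedge\neg t)\vee(\neg x\wedge\zeta)]_e=t(e)$ for each row $e$.
\end{proof}

To construct finite games, we work in $[0,1)$ with Lebesgue measure and use only \emph{simple} sets, which are finite unions of intervals of the form $[a,a')$. We specify finitely many actions, a simple set for each state variable in use, and a simple set $[z]_d$ for each play variable $z$ in use and each action $d$. Unspecified variables are false. The states are the atoms of the finite Boolean algebra generated by these sets, with their measures as probabilities. There is a single outcome.

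The rows of such a game will be the rows of the numerical table. The variable $\mathit{start}$ marks row $0$, the variable $\mathit{odd}$ marks the odd rows, and the variables $\mathit{nz}_i$ give the labels. The set $[z]_d$ will depend only on the number $z(d)$. Thus, items 1--4 of $\Core$ hold as long as $\Gt(z,w)$ holds throughout row $d$ whenever $z(d)>w(d)$.

\paragraph{Graded standards}
For $f$ a dependency or the symbol $0$, let
\begin{align*}
G_f(\phi)&=\Gamma(\neg\row,\xi_f,x,\phi),\\
\Hv(\phi)&=y\to\Gamma(\neg\row,\xi_*,y,r\vee\phi),\\
\Gt(z,w)&=\Hv(z\wedge\neg w).
\end{align*}
Let $F_f$ and $F_*$ be the corresponding operators from Lemma~\ref{operator}. The formula $\phi_M^{\mathrm{gr}}$ is the conjunction of $\Core$ and
\begin{gather}
\cK y,\qquad \cK(s\wedge\neg y\wedge\neg r),\qquad \Box\neg\Gamma(\neg\row,\xi_*,y,r\vee s),\label{g1}\\
\Box(z\leftrightarrow G_0(\kappa_z)),\qquad \Box\Hv(G_0(\lambda_z)\wedge\neg z),\qquad \Box(t'\leftrightarrow G_0(\lambda_t)),\label{g2}\\
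\Box(w\leftrightarrow G_f(\kappa_z)),\qquad \Box(w\leftrightarrow G_f(\lambda_z)).\label{g3}
\end{gather}
In (\ref{g2}), $z$ ranges over the attributes. In (\ref{g3}), $f$ ranges over the dependencies and $(z,w)$ over $f$.

\begin{lemma}\label{graded sound}
If $Q$ is risk-based and $\phi_M^{\mathrm{gr}}$ is satisfiable, then $M$ accepts.
\end{lemma}
\begin{proof}
Let $\sigma=\mu(S\setminus(Y\cup R))$. By (\ref{g1}), we have $\sigma>0$, $Y\ne\varnothing$, and $F_*(R\cup S)=\varnothing$. If $\Hv(\phi)$ holds throughout a row $d$, then $F_*(R\cup[\phi]_d)=Y$. By Lemma~\ref{operator}, this forces $\mu(Y\cup R\cup[\phi]_d)>\mu(Y\cup R\cup S)$. Hence,
\begin{equation}\label{heavy}
\mu([\phi]_d)>\sigma.
\end{equation}
Together with (\ref{g2}) and Lemma~\ref{operator}, this gives both assumptions of Lemma~\ref{core}. It remains to verify T1 and T4.

By Lemma~\ref{operator}, $F_f(Z)$ is a nondecreasing function of the number $\mu(X\cup Z)$. We write $F_f$ for that function too. For a row $d$, let
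$$
\mathit{lo}(z,d)=\mu(X\cup[\kappa_z]_d),\qquad \mathit{hi}(z,d)=\mu(X\cup[\lambda_z]_d).
$$
By (\ref{g2}) and (\ref{heavy}),
\begin{equation}\label{lo hi}
F_0(\mathit{lo}(z,d))=z(d),\qquad F_0(\mathit{hi}(z,d))\nsubseteq z(d).
\end{equation}

To prove T1, let $(z,w),(\tilde z,\tilde w)\in f$ and $z(d)=\tilde z(e)$. Then $\mathit{lo}(z,d)<\mathit{hi}(\tilde z,e)$ by (\ref{lo hi}). Thus, by (\ref{g3}),
$$
w(d)=F_f(\mathit{lo}(z,d))\subseteq F_f(\mathit{hi}(\tilde z,e))=\tilde w(e).
$$
The opposite inclusion follows by symmetry.

To prove T4, let $d$ be running. We have $t'(d)=F_0(\mathit{hi}(t,d))\nsubseteq t(d)$. By Lemma~\ref{core}, some row $e$ satisfies $t(e)\subseteq t'(d)$ and $t(e)\nsubseteq t(d)$. For the dependency $f=\{(t,t)\}$, formulae (\ref{g3}) give $t(e)=F_f(\mathit{lo}(t,e))$ and $t(d)=F_f(\mathit{hi}(t,d))$. Hence, $\mathit{hi}(t,d)<\mathit{lo}(t,e)$. Applying $F_0$ gives $t'(d)\subseteq t(e)$, so $t(e)=t'(d)$.

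Thus, $M$ has a table. In each row, $t(d)$ and $t'(d)$ are values of $F_0$, so they are comparable by inclusion. By (\ref{g2}) and (\ref{heavy}), it follows that $\mu(t'(d))>\mu(t(d))+\sigma$. This excludes the infinite sequence in Lemma~\ref{table to run}. Therefore, $M$ accepts.
\end{proof}

\begin{lemma}\label{graded complete}
If $Q$ is graded and $M$ accepts, then $\phi_M^{\mathrm{gr}}$ is satisfiable in a finite game.
\end{lemma}
\begin{proof}
Take the numerical table, with values in $\{0,\dots,N\}$. Since $Q$ is graded, there are $u_0,\dots,u_{2N+2}\in(0,1)$ and $v_0,\dots,v_{2N+1}$ such that
$$
0<\theta(u_0)<v_0<\theta(u_1)<\dots<v_{2N+1}<\theta(u_{2N+2})<1.
$$
Then $v_i\in Q_{u_j}$ iff $j\le i$. Choose $\epsilon>0$ such that $(N+3)\epsilon$ is less than all of the numbers $u_j$, $1-u_j$, $\theta(u_0)$, and $1-\theta(u_0)$.

Let $A_j=[0,j\epsilon)$ and $X=A_{N+1}$. Choose sets $V_i\supseteq X$ of measure $v_i$. For each simple $Z\subseteq X$, there is a set $U(j,Z)$ of measure $u_j$ such that $X\setminus U(j,Z)=Z$. If $Z$ is nonempty, then
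\begin{equation}\label{ladder}
U(j,Z)\prec V_i\quad\mbox{iff}\quad j\le i.
\end{equation}
Add helpers $h_0,\dots,h_{2N+1}$ and, for each dependency $f$, put
$$
[\xi_0]_{h_j}=U(j,A_{\lceil j/2\rceil}),\qquad [\xi_f]_{h_j}=U(j,A_{f(\lfloor j/2\rfloor)}).
$$
Since $f$ is nondecreasing, (\ref{ladder}) gives $F_0(V_i)=A_{\lceil i/2\rceil}$ and $F_f(V_i)=A_{f(\lfloor i/2\rfloor)}$. For each row $d$ and attribute $z$, put
\begin{gather*}
[z]_d=A_{z(d)},\qquad [\kappa_z]_d=V_{2z(d)},\qquad [\lambda_z]_d=V_{2z(d)+1},\\
[\kappa]_d=V_{d+1},\qquad [\zeta]_d=U(d,A_d).
\end{gather*}
Then all equivalences in (\ref{g2}) and (\ref{g3}) hold. In item 5 of $\Core$, the second argument of $\Gamma$ denotes $U(e,A_e)$ at each row $e$. So at a running row $d$ the formula $\Gamma$ denotes the union of the sets $A_e$ over the rows $e\le d+1$ of the opposite parity. This union is $A_{d+1}$, as required.

Finally, choose $Y,S,R$ disjoint from each other and from $X$, of measures $\epsilon$, $\epsilon/4$, and $\theta(u_0)-3\epsilon/2$. At every helper, let $\xi_*$ denote a set of measure $u_0$ disjoint from $Y$. Since $\mu(Y\cup R\cup S)<\theta(u_0)$, formulae (\ref{g1}) hold. If $i>j$, then $\mu(Y\cup R\cup(A_i\setminus A_j))>\theta(u_0)$, and so $F_*(R\cup(A_i\setminus A_j))=Y$. This verifies every use of $\Hv$ in (\ref{g2}) and in $\Core$.
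\end{proof}

\paragraph{Correlated standards}
Here numbers will be represented by disjoint sets of equal probability. We first show that a correlated standard can test two such sets for equality.

\begin{lemma}\label{equality test}
Let $Q$ be correlated and $N\ge 1$. There are pairwise disjoint nonempty intervals $X_0,\dots,X_N,Y_0,\dots,Y_N$, with $X=\bigcup_iX_i$ and $Y=\bigcup_iY_i$, and a set $R\supseteq Y$ with the following property. For each $j\le N$ and each simple $Z\subseteq Y$, there is a set $U(j,Z)$ such that $Y\setminus U(j,Z)=Z$ and
$$
U(j,Z)\prec R\cup X_i\quad\mbox{iff}\quad i=j.
$$
The same intervals have this property with $X$ and $Y$ exchanged, for suitable sets $R'$ and $U'(j,Z)$.
\end{lemma}
\begin{proof}
Take $\mathbf p,\mathbf p'$ from Definition~\ref{kinds}. Then $\mathbf p'=\mathbf p+\eta D$, where $D=(-1,1,1,-1)$ and $\eta\ne0$. On the segment from $\mathbf p$ to $\mathbf p'$, the entries $b$ and $g$ have positive lower bounds. So does $n$ if $\eta>0$, and so does $\ell$ if $\eta<0$, because that entry is smallest at $\mathbf p'$. Let $\epsilon=|\eta|/m$, where the integer $m$ is so large that these three bounds exceed $(N+2)\epsilon$.

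Cut the segment into $m$ equal parts. Going from $\mathbf p$ to $\mathbf p'$, we find consecutive points $\mathbf s=(b,\ell,g,n)\in Q$ and $\mathbf s'\notin Q$. The first entry of $\mathbf s'$ is $b-\epsilon$ if $\eta>0$, and $b+\epsilon$ if $\eta<0$.

Take any $2N+2$ disjoint intervals of length $\epsilon$, and a set $R\supseteq Y$ of measure $b+g-\epsilon$ disjoint from $X$. The complement $W$ of $R\cup X$ has measure $\ell+n-N\epsilon$. Define $U=U(j,Z)$ by choosing its three parts as follows, with $U\cap Y=Y\setminus Z$:
$$
\begin{array}{c|ccc}
 & U\cap X & \mu(U\cap R) & \mu(U\cap W)\\ \hline
\eta>0 & X_j & b-\epsilon & \ell\\
\eta<0 & X\setminus X_j & b & \ell-N\epsilon
\end{array}
$$
The part in $R$ exists because $\mu(Y)=(N+1)\epsilon$ and $b,g>(N+2)\epsilon$. The part in $W$ exists because $n>N\epsilon$ in the first case and $\ell>N\epsilon$ in the second.

In both cases, the pair $(U,R\cup X_i)$ has risks $b+\ell$ and $b+g$. Its profile is therefore determined by the measure of the intersection. This measure is $b$ if $i=j$, and it is the first entry of $\mathbf s'$ otherwise. So the profile is $\mathbf s$ if $i=j$ and $\mathbf s'$ otherwise. All intervals have the same length, so the construction also works with $X$ and $Y$ exchanged.
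\end{proof}

For $f$ a dependency or the symbol $\mathit{neg}$, let
$$
E_f(\phi)=\Gamma\big(\neg\row,\ \xi_f,\ x,\ r'\vee\Gamma(\neg\row,\xi_0,y,r\vee\phi)\big).
$$
This time, let $\Gt(z,w)=\neg(z\wedge w)$. The formula $\phi_M^{\mathrm{co}}$ is the conjunction of $\Core$, $\cK(\row\wedge t)$, and
\begin{gather}
\Box(z\to x),\qquad \Box\big((x\wedge\neg z)\leftrightarrow E_{\mathit{neg}}(z)\big),\label{c1}\\
\Box(w\leftrightarrow E_f(z)).\label{c2}
\end{gather}
In (\ref{c1}), $z$ ranges over the attributes. In (\ref{c2}), $f$ ranges over the dependencies and $(z,w)$ over $f$.

\begin{lemma}\label{correlated sound}
For any standard, if $\phi_M^{\mathrm{co}}$ is satisfied in a game, then the rows of this game form a table for $M$.
\end{lemma}
\begin{proof}
By two applications of Lemma~\ref{operator}, there are inclusion-preserving operators $\hat E_f$ such that, for each row $d$, the formula $E_f(\phi)$ holds at $(\alpha,d,\omega)$ iff $\alpha\in\hat E_f([\phi]_d)$. Hence, (\ref{c2}) gives T1, and (\ref{c1}) gives the first assumption of Lemma~\ref{core}.

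No value is properly contained in another. Indeed, if $z(d)\subseteq w(e)$, then by (\ref{c1}),
$$
X\setminus z(d)=\hat E_{\mathit{neg}}(z(d))\subseteq\hat E_{\mathit{neg}}(w(e))=X\setminus w(e),
$$
so $z(d)=w(e)$. Some value is nonempty because of $\cK(\row\wedge t)$. Thus, all values are nonempty, and disjoint values are different. This is the second assumption of Lemma~\ref{core}, which now gives T2 and T3.

If $d$ is running, then the nonempty set $t'(d)$ is a union of sets $t(e)$. It therefore contains one of them and hence equals it. This is T4.
\end{proof}

\begin{lemma}\label{correlated complete}
If $Q$ is correlated and $M$ accepts, then $\phi_M^{\mathrm{co}}$ is satisfiable in a finite game.
\end{lemma}
\begin{proof}
Take the numerical table and the sets from Lemma~\ref{equality test}. Add helpers $h_0,\dots,h_N$ and, for each dependency $f$, put
$$
[\xi_0]_{h_j}=U(j,Y_j),\quad [\xi_f]_{h_j}=U'(j,X_{f(j)}),\quad [\xi_{\mathit{neg}}]_{h_j}=U'(j,X\setminus X_j).
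$$
By that lemma, the inner operator in $E_f$ sends $R\cup X_i$ to $Y_i$. The outer one sends $R'\cup Y_i$ to $X_{f(i)}$, or to $X\setminus X_i$ if $f=\mathit{neg}$. For each row $d$ and attribute $z$, put
$$
[z]_d=X_{z(d)},\qquad [\kappa]_d=R'\cup Y_{d+1},\qquad [\zeta]_d=U'(d,X_d).
$$
Then $\cK(\row\wedge t)$, (\ref{c1}), and (\ref{c2}) hold. Different numbers are represented by disjoint sets, so items 1--4 of $\Core$ hold. In item 5, the second argument of $\Gamma$ denotes $U'(e,X_e)$ at each row $e$. At a running row $d$, only row $e=d+1$ contributes to the union in Lemma~\ref{operator}, and it contributes $X_{d+1}=[t']_d$.
\end{proof}

\begin{theorem}\label{undecidability theorem}
Let $Q$ be a standard that is not a threshold standard. Then
\begin{enumerate}
\item $\Lfin(Q)$ is not recursively enumerable,
\item no set $L$ with $\Lall(Q)\subseteq L\subseteq\Lfin(Q)$ is decidable,
\item if $Q$ is risk-based, then no such set $L$ is recursively enumerable.
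\end{enumerate}
These statements remain true for the fragment in which $\B$ is applied only to Boolean combinations of variables.
\end{theorem}
\begin{proof}
By Lemma~\ref{three kinds}, $Q$ is graded or correlated. A correlated standard is not risk-based.

Let $Q$ be graded. By Lemmas~\ref{graded sound} and~\ref{graded complete}, for each $L$ as above, $\neg\phi_M^{\mathrm{gr}}\in L$ iff $M$ does not accept. This gives all three statements.

Let $Q$ be correlated. By Lemmas~\ref{table to run}, \ref{correlated sound}, and~\ref{correlated complete}, $\neg\phi_M^{\mathrm{co}}\in\Lfin(Q)$ iff $M$ does not accept. Also, $\neg\phi_M^{\mathrm{co}}\in\Lall(Q)$ if $M$ rejects. So a decidable $L$ would separate the accepting machines from the rejecting ones.

Finally, replace each nested subformula $\B\psi$ of $\phi_M^{\mathrm{gr}}$ or $\phi_M^{\mathrm{co}}$ by a new play variable $p$, and add the conjunct $\K(p\leftrightarrow\B\psi)$. This preserves both satisfiability and finite satisfiability.
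\end{proof}

The hypothesis of item 3 cannot be dropped. The semantics of dominance is first-order and does not involve $\mu$. Its logic over all games is therefore recursively enumerable, by the completeness and L\"owenheim--Skolem theorems.

\section{Dichotomy}\label{dichotomy section}

Call a standard \emph{semialgebraic} if it is defined by a Boolean combination of polynomial inequalities with rational coefficients. All standards in Table~\ref{standards} are semialgebraic.

\begin{theorem}\label{dichotomy theorem}
For a semialgebraic standard $Q$, the following are equivalent:
\begin{enumerate}
\item $Q$ is a threshold standard,
\item $\Lall(Q)$ is decidable,
\item $\Lfin(Q)$ is recursively enumerable.
\end{enumerate}
\end{theorem}
\begin{proof}
Each of items 2 and 3 implies item 1 by Theorem~\ref{undecidability theorem}. Assume item 1, and fix the form of a representation as in Definition~\ref{threshold}. The tuples of thresholds for which it defines $Q$ form a nonempty set that is first-order definable in the real field without parameters. The real algebraic numbers are an elementary subfield of the reals~\cite{t51}, so this set contains an algebraic tuple. Items 2 and 3 follow by Theorem~\ref{decidability theorem}.
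\end{proof}

The next two corollaries do not need the standard to be semialgebraic. The first returns to the careless driver.

\begin{corollary}\label{careless corollary}
If a standard $Q$ contains all elements of $\T$ with $\ell=0$ and none with $u>v$, then $\Lall(Q)$ is undecidable and $\Lfin(Q)$ is not recursively enumerable.
\end{corollary}
\begin{proof}
Suppose that a threshold standard contains all elements of $\T$ with $\ell=0$. Take $0<u_1<v_1<u_2<v_2<\dots<1$. Each $(u_j,v_j)$ is the pair of risks of such a profile. Two of these pairs, with indices $j<j'$, lie in the same product $L\times H$ from Definition~\ref{threshold}. Then the standard contains all elements of $\T$ with risks $(u_{j'},v_j)$, and $u_{j'}>v_j$. So $Q$ is not a threshold standard, and Theorem~\ref{undecidability theorem} applies.
\end{proof}

In the spirit of Savage's sure-thing principle~\cite{s54}, one may ask that the comparison ignore the states in which the two actions agree. Conditioning on the remaining states leaves only the ratio $\ell/g$.

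\begin{corollary}\label{sure thing corollary}
Suppose that membership in a standard $Q$ depends only on $\ell/g$. Then $\Lall(Q)$ is decidable iff $Q=\varnothing$ or $Q=\T$.
\end{corollary}
\begin{proof}
These two standards have decidable logics by Theorem~\ref{decidability theorem}. Conversely, let $Q$ be nonempty with a decidable logic. It is a threshold standard by Theorem~\ref{undecidability theorem}. Removing a part of $U\setminus V$ from $U$ lowers $\ell$ and keeps $g$, so the set of ratios allowed by $Q$ is downward closed. In particular, $Q$ contains all elements of $\T$ with $\ell=0$. By the preceding proof, it contains all elements of $\T$ with certain risks $0<v<u<1$. For these, $\ell/g=(u-b)/(v-b)$ is unbounded as $b$ approaches $v$. Therefore, $Q=\T$.
\end{proof}

\section{Negligence without State and Action Variables}\label{unsorted section}

The language of~\cite{nt18} has only play variables. In this section $Q$ is the negligence standard $u<v$, and we show that its blame modality defines the other two kinds. Take new play variables $q_0,q_1,r_0$, and let $p_i$ be the formula $q_i\leftrightarrow r_0$. For play variables $q$ and $r$, define
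\begin{align*}
\mathrm{Act}(q)&=\K\big((q\leftrightarrow\B(q\vee p))\wedge(q\leftrightarrow\B(q\vee\neg p))\wedge(\neg q\to\B\neg q)\big),\\
\mathrm{St}(r)&=\K\big(q_0\to(r\leftrightarrow\B(q_0\vee\neg r))\big)\wedge\K\big(\neg q_0\to(r\leftrightarrow\B(\neg q_0\vee\neg r))\big),
\end{align*}
where $p$ is $p_1$ if $q=q_0$, and $p$ is $p_0$ otherwise.

\begin{lemma}\label{sorts}
Let $\mathrm{Act}(q_0)$, $\mathrm{Act}(q_1)$, and $\mathrm{St}(r_0)$ hold in a game. If $\mathrm{Act}(q)$ holds, then the truth of $q$ depends only on the action. If $\mathrm{St}(r)$ holds, then the truth of $r$ depends only on the state.
\end{lemma}
\begin{proof}
If $\B\psi$ holds at a play, then it holds at every play with the same state and action that satisfies $\psi$. Each play satisfies $q\vee p$ or $q\vee\neg p$. Hence, $\mathrm{Act}(q)$ makes $q$ independent of the outcome. This applies to $q_0$ and $q_1$. By the same observation, $\mathrm{St}(r)$ makes $r$ independent of the outcome. This applies to $r_0$. So we may evaluate all formulae below at pairs $(\alpha,d)$.

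Assume $\mathrm{Act}(q)$, and let $\chi=q\vee p$ and $\chi'=q\vee\neg p$. We claim that
\begin{equation}\label{transfer}
\mu([\chi]_e)<\mu([\chi]_d)\quad\mbox{implies}\quad[\chi']_e\subseteq[\chi']_d.
\end{equation}
Indeed, let $\gamma\notin[\chi']_d$. Then $\neg q\wedge p$ holds at $(\gamma,d)$, so $\chi$ holds there and $\B\chi$ fails. Thus, $\gamma\in[\chi]_{e'}$ for every $e'$ with $\mu([\chi]_{e'})<\mu([\chi]_d)$. It follows that $\chi$ holds and $\B\chi$ fails at $(\gamma,e)$. Then $\neg q\wedge p$ holds there, so $\gamma\notin[\chi']_e$.

Suppose that $q$ is true at $(\beta,d)$ and false at $(\alpha,d)$. By the symmetry between $p$ and $\neg p$, assume that $p$ is true at $(\alpha,d)$. Since $\B\chi$ holds at $(\beta,d)$, some action $e$ has $\mu([\chi]_e)<\mu([\chi]_d)$. Since $\B\neg q$ holds at $(\alpha,d)$, some action makes $q$, and hence $\B\chi$, true at $\alpha$. So there is an action $d'$ with $\alpha\notin[\chi]_{d'}$. Since $\chi$ holds and $\B\chi$ fails at $(\alpha,d)$, we have $\mu([\chi]_d)\le\mu([\chi]_{d'})$.

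By (\ref{transfer}), the set $[\chi']_e$ is contained in both $[\chi']_d$ and $[\chi']_{d'}$. The state $\alpha$ is outside the first and inside the second. Thus, $\alpha\notin[\chi']_e$ and $\mu([\chi']_e)<\mu([\chi']_{d'})$. Then $\B\chi'$, and hence $q$, holds at $(\alpha,d')$. This contradicts $\alpha\notin[\chi]_{d'}$. Therefore, $q$ depends only on the action.

In particular, $q_0$ splits the actions into two groups. Both are nonempty, because $\mathrm{Act}(q_0)$ supplies, for each action, an alternative in the other group. By Definition~\ref{sat}, $\mathrm{St}(r)$ now says that $r$ holds at $(\alpha,d)$ iff it holds at $(\alpha,e)$ for some $e$ in the group not containing $d$. Hence, if $r$ holds at $\alpha$ for one action, then it holds at $\alpha$ for all actions.
\end{proof}

\begin{theorem}\label{unsorted theorem}
For the negligence standard, neither $\Lall(Q)$ nor $\Lfin(Q)$ is recursively enumerable, even when restricted to formulae with play variables only.
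\end{theorem}
\begin{proof}
Replace the state and action variables of $\phi_M^{\mathrm{gr}}$ by new play variables. Add the conjuncts $\mathrm{Act}(q)$ for $q_0$, $q_1$, and each former action variable. Add $\mathrm{St}(r)$ for $r_0$ and each former state variable. If the resulting formula is satisfiable, then $M$ accepts by Lemmas~\ref{sorts} and~\ref{graded sound}.

Conversely, let $M$ accept. Negligence is graded because $\theta(u)=u$, so we may take the game from Lemma~\ref{graded complete}. Action variables other than $\row$ matter only at rows. Make them true at helper $h_0$ and false at helper $h_1$, so that each action variable takes both values. Split each state into two equally likely copies distinguished by $r_0$, and each action into four copies distinguished by $q_0$ and $q_1$. This preserves $\phi_M^{\mathrm{gr}}$.

For each variable $q$ in question, the formulae $q\vee p$ and $q\vee\neg p$ have risk $1$ at the actions satisfying $q$ and risk $1/2$ at the others. At each state, each of these formulae is prevented by an action of the latter kind. The formula $\neg q$ has risks $0$ and $1$, respectively. Hence, $\mathrm{Act}(q)$ holds. The formulae $\mathrm{St}(r)$ hold by their description at the end of the proof of Lemma~\ref{sorts}. So the new formula is satisfiable in a finite game.

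Thus, its negation belongs to either logic iff $M$ does not accept.
\end{proof}

\section{Conclusion}\label{conclusion section}

Among monotone regular standards, only those that rate each action separately on a finite scale of risk can have a decidable logic. The know-how definition of Naumov and Tao is one of them. Its inability to blame the careless driver cannot be repaired in general without a price: a standard that counts every dominating alternative either also counts some strictly riskier one or has an undecidable logic.

The negative results persist with several agents if the actions of the others are treated as a part of the outcome. We have proved the positive result only for one agent. We also leave open whether state and action variables can be eliminated for the other standards, most notably for dominance, and what happens for monotone conditions that are not regular.

\end{document}
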